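\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\def\tC{\mathcal{C}}\def\tE{\mathcal{E}}\def\tF{\mathcal{F}}\def\tN{\mathcal{N}}
\def\tW{\mathcal{W}}\def\tX{\mathcal{X}}\def\tY{\mathcal{Y}}\def\tZ{\mathcal{Z}}
\def\bR{\mathbb{R}}\def\bP{\mathbb{P}}\def\sP{\mathsf{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
\textbf{\Large Slow convergence of multiway clustering\\[1mm] under Gaussian tensor block models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The tensor block model is fitted by a higher-order version of Lloyd's $k$-means algorithm. Each iteration takes linear time, and we ask how many iterations there can be. For ordinary $k$-means, Gaussian noise in the data guarantees a polynomial number from every initialization. We show that this guarantee fails for tensors of order three or more. With probability tending to one, a $d\times d\times d$ tensor of independent Gaussian entries has an initialization with $4\times3\times2$ blocks from which the algorithm runs for at least $\exp(d^{c})$ iterations, where $c>0$ is an absolute constant. The same bound holds for every fixed block signal fitted with a few extra clusters, and for an open set of correctly specified models. The proof locates a binary counter inside the noise. We also show that recomputing the block means after each single reassignment restores a polynomial bound whenever the numbers of clusters are fixed.
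\end{abstract}

\section{Introduction}

Multiway clustering partitions every mode of a data tensor so that the entries are nearly constant on the resulting blocks. Wang and Zeng~\cite{WZ} formulated the task as least-squares estimation in a tensor block model (TBM). Their algorithm alternates between averaging the data over the current blocks and moving each slice to the nearest cluster center. They observe that it converges and that one iteration costs time linear in the size of the tensor. They give no bound on the number of iterations.

There are two good reasons to expect a polynomial bound. First, when the numbers of clusters are fixed, the update of one mode is a $k$-means step in bounded dimension, and $k$-means with boundedly many clusters in bounded dimension is polynomial even in the worst case~\cite{IKI}. Second, the Gaussian TBM adds independent noise to every entry. Such noise makes $k$-means polynomial from every initialization, for any dimension and any number of clusters~\cite{AMR}. It is therefore natural to ask whether the noise in the TBM protects the algorithm that fits it.

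This paper shows that it does not. For every order $K\geq3$ and a bounded number of clusters, a typical draw from the model admits a run of length $\exp(d^c)$. No adversary needs to design the data, since the mean tensor may be zero. The cause is specific to clustering several modes. The partition of one mode decides which linear combinations of the noise the other modes see, and there are enough stable partitions to display a prescribed small matrix with exponential precision. We also give a remedy. The long runs depend on many slices moving at once, and they disappear when slices move one at a time.

{\bf Related work.} The closest result is the polynomial smoothed complexity of $k$-means, due to Arthur, Manthey and R\"oglin~\cite{AMR}. Without noise, $k$-means can take exponentially many iterations even in the plane~\cite{Vattani}. Smoothed upper bounds are known for other local searches, such as local max-cut~\cite{ABPW}, and a smoothed lower bound on specially built graphs is known for its 3-flip variant~\cite{MS}. Our lower bound holds for a dense array with no built-in structure.

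For the TBM, Han, Luo, Wang and Zhang~\cite{HLWZ} show that a closely related iteration recovers well-separated clusters in logarithmically many steps from a spectral initialization. That result concerns starting points near the truth, whereas ours, like~\cite{AMR}, concerns all starting points. Jegelka, Sra and Banerjee~\cite{JSB} bound the objective value reached by clustering each mode separately. We know of no earlier superpolynomial lower bound on the number of iterations for noisy tensors.

Several ingredients of our proof are borrowed. The counter follows the doubling idea used for symmetric threshold networks~\cite{GO,Orponen}. Exponentially precise approximation by random sums is familiar from number partitioning and subset sum~\cite{KKLO,Lueker}. The remedy uses MacQueen's device of updating the means after each point~\cite{MacQueen}.

\section{Preliminaries}

We consider order-$K$ tensors with all dimensions equal to $d$. We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and $\times_k$ for multiplication by a matrix along mode $k$. When the mode is clear, $\tY_a$ is the slice of $\tY$ at index $a$. A partition of mode $k$ into $R_k$ non-empty clusters is a label map $M_k\colon[d]\to[R_k]$, and a block is a product of clusters.

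Fix a mode $k$ and partitions of the other modes. We write $\Pi$ for the orthogonal projection that averages a mode-$k$ slice over the blocks of those partitions. Given a core tensor $\tC=(c_{r_1,\ldots,r_K})$, the \emph{center} $\tZ_r$ of label $r$ is the slice with entries $c_{M_1(i_1),\ldots,r,\ldots,M_K(i_K)}$. The \emph{cost} of label $r$ for index $a$ is
\begin{equation}\label{eq:cost}
\norm{\tY_a-\tZ_r}^2=\norm{\tY_a-\Pi\tY_a}^2+\norm{\Pi\tY_a-\tZ_r}^2 .
\end{equation}
We also use a standard identity for $k$-means. Moving a point $g$ from a cluster of size $n\geq2$ and mean $\mu$ to a cluster of size $n'$ and mean $\mu'$, and updating both means, lowers the sum of squares by
\begin{equation}\label{eq:move}
\frac{n}{n-1}\norm{g-\mu}^2-\frac{n'}{n'+1}\norm{g-\mu'}^2 .
\end{equation}
An event holds with high probability (w.h.p.) if its probability tends to one as $d\to\infty$.

\section{Tensor block model and alternating optimization}

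The data follow the Gaussian model
\begin{equation}\label{eq:model}
\tY=\Theta+\tE,\qquad \text{the entries of $\tE$ are i.i.d.\ } N(0,\sigma^2).
\end{equation}
In the TBM, $\Theta$ is constant on the blocks of some partitions. Algorithm~\ref{alg:batch} is the procedure of~\cite{WZ}, with the initial partitions treated as an input.

\begin{algorithm}[h]
\caption{Alternating optimization~\cite{WZ}}\label{alg:batch}
\begin{algorithmic}[1]
\Repeat
\State Set each entry of $\tC$ to the average of $\tY$ over the corresponding block.
\For{$k=1,\ldots,K$}
\State Give every index of mode $k$ its label of least cost, using $\tC$ and the current partitions.
\EndFor
\Until{no label has changed}
\end{algorithmic}
\end{algorithm}

Our lower bound covers every signal with a stable clustering in which each mode has one large homogeneous cluster.

\begin{ass}[Stable base partition]\label{ass:base}
Each mode $k$ has a partition into $Q_k$ cells with the following properties.
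\begin{enumerate}
\item[(i)] One cell $H_k$, called the home cell, has at least $\tau d$ indices, and the slices $\Theta_a$, $a\in H_k$, are identical.
\item[(ii)] Let $\Pi$ and the centers $\bar\Theta_r$ be computed from these partitions and the block averages of $\Theta$. For every mode, every index $a$ in a cell $r$, and every cell $r'\neq r$,
\[
\norm{\Pi\Theta_a-\bar\Theta_{r'}}\geq\norm{\Pi\Theta_a-\bar\Theta_r}+\sigma\sqrt d\log d .
\]
\end{enumerate}
\end{ass}

In the following examples $K\geq3$ and $d$ is large.

\begin{exam}[Pure noise]\label{ex:noise}
If $\Theta=0$, take $Q_k=1$ for all $k$. Condition (ii) is vacuous.
\end{exam}

\begin{exam}[Any fixed block signal]\label{ex:block}
Let $\Theta$ follow a TBM with $Q_k$ clusters in mode $k$, each of size at least $\tau d$. Suppose that $\sigma$ and the core are fixed and that the core is irreducible, meaning that no two of its slices in the same mode coincide. For the true partitions, $\Pi\Theta_a=\bar\Theta_r$, and distinct centers are at distance of order $d^{(K-1)/2}\geq d$. Hence Assumption~\ref{ass:base} holds.
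\end{exam}

\begin{exam}[Correctly specified models]\label{ex:correct}
Start from Example~\ref{ex:block} with all $Q_k=2$. Split the second cluster of mode $k$ into $R_k-1$ nearly equal parts, and perturb the $R_1\times\cdots\times R_K$ block means by sufficiently small generic constants. The new core is irreducible, so the true clustering size is $(R_1,\ldots,R_K)$. The two-cell partitions still satisfy Assumption~\ref{ass:base}. This gives a non-empty open set of cores.
\end{exam}

\section{Number of iterations}

\begin{theorem}[Long runs]\label{thm:slow}
Fix $K\geq3$, $\tau>0$, and positive integers $Q_k,R_k$ with
\[
R_1\geq Q_1+3,\qquad R_2\geq Q_2+2,\qquad R_3\geq Q_3+1,\qquad R_k\geq Q_k\quad(k>3).
\]
Consider model~\eqref{eq:model} under Assumption~\ref{ass:base}. With high probability, there are initial partitions with $(R_1,\ldots,R_K)$ clusters from which Algorithm~\ref{alg:batch} performs at least
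\[
\exp\big(d^{1/500}\big)
\]
iterations. During these iterations no cluster becomes empty, and every label of least cost is unique.
\end{theorem}

For $K=3$, the theorem applies to pure noise fitted with $(4,3,2)$ clusters, and to an open set of $5\times5\times5$ cores fitted with the true clustering size. It applies to every fixed irreducible core once a few extra clusters are allowed, as happens in the grid search that~\cite{WZ} uses to select the clustering size. We have not optimized the exponent.

The algorithm in~\cite{WZ} obtains its initial partitions by one-way $k$-means on each mode. That step does not exclude the initializations in Theorem~\ref{thm:slow}.

\begin{prop}[One-way $k$-means]\label{prop:init}
Suppose in addition that $\Theta$ is constant on the blocks of the base partition, as in Examples~\ref{ex:noise} and~\ref{ex:block}. With high probability, each initial partition constructed for Theorem~\ref{thm:slow} is a fixed point of Lloyd's algorithm applied to the slices of its mode.
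\end{prop}

This is an instance of the abundance of fixed points of Lloyd's algorithm in high dimension, studied by Lederman et al.~\cite{Lederman}.

The proof of Theorem~\ref{thm:slow} has three parts. First, we declare an arbitrary set of about $d^{4/5}$ indices in mode 1 to be a cluster, and call it the \emph{key}. Mode 3 overfits to the key, and this overfitting holds the key in place. Different keys give different partitions of mode 3. Second, we search among the keys. For some key, the contrast between two clusters of mode 3 shows a prescribed matrix on a small set of \emph{active} indices in modes 1 and 2. Third, we arrange the active indices in groups within which the remaining noise cancels. The groups then move as units and run a binary counter, while all other indices stay in place.

\section{A sequential variant}

Cancellation within groups is useful only if a whole group moves before the means are recomputed. This suggests Algorithm~\ref{alg:seq}. It stops exactly when every index has a label of least cost, so it has the same fixed points as Algorithm~\ref{alg:batch} with ties resolved in favor of the current label.

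\begin{algorithm}[h]
\caption{Sequential variant}\label{alg:seq}
\begin{algorithmic}[1]
\State Set $\tC$ to the block averages of $\tY$.
\While{some index in some mode has a label of strictly lower cost than its own}
\State Move one such index to such a label, and recompute the block averages.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial bound]\label{thm:fast}
Consider model~\eqref{eq:model} with any order $K$, any mean tensor and any clustering size. With probability at least $1-K/d$, Algorithm~\ref{alg:seq} stops after at most
\[
2^{R_1+\cdots+R_K}\big(1+16\,d^7\norm{\tY}^2/\sigma^2\big)
\]
moves, for every initialization and every choice of moves.
\end{theorem}

Table~\ref{tab:compare} compares the three procedures.

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
Method & Numbers of clusters & Steps from the worst initialization\\
\hline
One-way $k$-means~\cite{AMR} & arbitrary & polynomial\\
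Algorithm~\ref{alg:batch}, $K\geq3$ (Theorem~\ref{thm:slow}) & bounded & at least $\exp(d^{1/500})$\\
Algorithm~\ref{alg:seq} (Theorem~\ref{thm:fast}) & $O(\log d)$ & polynomial\\
\hline
\end{tabular}
\caption{Running time on Gaussian data with $\norm{\Theta}/\sigma$ polynomially bounded.}\label{tab:compare}
\end{table}

\section{Conclusion}

The smoothed guarantee for $k$-means does not extend to the alternating algorithm for tensor block models, even for pure noise and a bounded number of clusters. Sequential updating recovers it for fixed clustering sizes. Our lower bound is asymptotic, and its initialization depends on the data, as is allowed in~\cite{AMR}. It concerns exact convergence: the objective changes by exponentially small amounts along our runs, so a tolerance would end them early. We do not know the typical number of iterations from a random initialization, or whether long runs exist for noisy matrices with a bounded number of clusters.

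\appendix
\section{Proofs}

\subsection{Auxiliary results}

\begin{lemma}[A counter]\label{lem:counter}
Let $\ell\geq2$ and $b=2\ell+2$. There are an integer $b\times b$ matrix $B$ with entries bounded by $\exp(O(\ell\log\ell))$ and vectors $x^0,y^0\in\{\pm1\}^b$ with the following property. In the iteration
\[
x^{j}=\sign(By^{j-1}),\qquad y^{j}=\sign(B^Tx^{j}),
\]
no argument of $\sign$ has a zero coordinate, $(x^j)^TBy^j\geq1$ for all $j\geq0$, and $y^0,\ldots,y^{2^\ell}$ are distinct.
\end{lemma}

\begin{proof}
We first build a network with $n$ units on each side, with states in $\{0,1\}^n$ and coordinatewise updates
\[
x^j=\mathbf 1\{Jy^{j-1}+f>0\},\qquad y^j=\mathbf 1\{J^Tx^j+g>0\}.
\]
The weights $J$ are even integers and the offsets $f,g$ are odd integers, so the input to a unit is never zero. For $n=1$, $J=0$, $f=g=1$ and $y^0=0$, the states $y^0,y^1$ are distinct.

Suppose that $y^0,\ldots,y^N$ are distinct in some network. Multiply $J,f,g$ by 3, and let $\Lambda$ be the least even integer exceeding the absolute value of every possible input. Add two $x$-units, \emph{detect} and \emph{delay}, and two $y$-units, \emph{reset} and \emph{release}. The new $y$-units start at 0. The new non-zero weights and the offsets are as follows.
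\begin{itemize}
\item Detect has weight $2(2y^N_i-1)$ to the old $y$-unit $i$, and offset $1-2\sum_iy^N_i$. Together these contribute 1 minus twice the Hamming distance from the old $y$-state to $y^N$.
\item Reset has weight $\Lambda(2x^1_i-1)$ to the old $x$-unit $i$, and release has the opposite weight. Both have offset $-2n\Lambda-1$.
\item The pairs detect--reset, delay--reset and delay--release have weight $4n\Lambda$. Delay has offset $-1$.
\end{itemize}
Detect changes the input of an old unit by at most 2, so it never changes the sign of that input. An update turns reset on exactly when detect or delay is on, turns release on exactly when delay is on, and turns delay on exactly when reset or release is on.

During iterations $1,\ldots,N$ the new units are off and the old units follow their former path. In iteration $N+1$, detect and then reset turn on. In iteration $N+2$, reset forces the old $x$-units to $x^1$ and delay turns on. The old $y$-units then become $y^1$ and release turns on. From then on reset and release stay on and cancel each other, so the old $y$-state in iteration $N+1+j$ is $y^j$. The enlarged $y$-states at times $0,\ldots,2N+1$ are therefore distinct.

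Each enlargement multiplies the largest weight or offset by $O(n^2)$. After $\ell$ enlargements, $n=2\ell+1$, $N\geq2^\ell$, and all weights and offsets are bounded by $\exp(O(\ell\log\ell))$.

Finally, replace the states by $2x-1$ and $2y-1$, and add a coordinate with index 0 and value $+1$ on each side. For $i,j\geq1$ put $B_{ij}=J_{ij}$, $B_{i0}=(J\mathbf1+2f)_i$ and $B_{0j}=(J^T\mathbf1+2g)_j$. This doubles every input. Let $B_{00}$ be 1 plus the sum of the absolute values of the other entries. Then the added coordinates stay at $+1$ and $x^TBy\geq1$. The other coordinates of $x^0$ are arbitrary.
\end{proof}

\begin{lemma}[Hitting a rare event]\label{lem:hit}
Let $G$ be a matrix of i.i.d.\ standard normal entries, $\Omega$ a finite set, and $0<\rho<1$. For $\omega\in\Omega$, let $U_\omega$ have orthonormal columns, and let $F_\omega$ be an event determined by $U_\omega^TG$ with $\bP(F_\omega)\geq e^{-\beta}$. Suppose that $\norm{U_\omega^TU_{\omega'}}_{\rm op}>\rho$ for at most a fraction $\zeta$ of the pairs in $\Omega^2$. Then
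\[
\bP(\text{no }F_\omega\text{ occurs})\leq e^{2\rho\beta}-1+\zeta e^\beta .
\]
\end{lemma}

\begin{proof}
If $\norm{U_\omega^TU_{\omega'}}_{\rm op}\leq\rho$, all canonical correlations between $U_\omega^TG$ and $U_{\omega'}^TG$ are at most $\rho$. Gaussian hypercontractivity~\cite{Nelson} states that $\mathbb E(\phi\phi')\leq\norm{\phi}_{L^{1+\rho}}\norm{\phi'}_{L^{1+\rho}}$ for functions $\phi,\phi'$ of two such vectors. Hence
\[
\frac{\bP(F_\omega\cap F_{\omega'})}{\bP(F_\omega)\bP(F_{\omega'})}\leq\big(\bP(F_\omega)\bP(F_{\omega'})\big)^{-\rho/(1+\rho)}\leq e^{2\rho\beta}.
\]
For every other pair the ratio is at most $e^\beta$. The average of $\mathbf1_{F_\omega}/\bP(F_\omega)$ over $\Omega$ thus has mean 1 and second moment at most $e^{2\rho\beta}+\zeta e^\beta$. Apply Chebyshev's inequality.
\end{proof}

Our events will be small balls. If $Z$ is standard normal in $\bR^j$, $v\in\bR^j$ and $0<\eta\leq1$, then
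\begin{equation}\label{eq:ball}
\bP(\norm{Z-v}\leq\eta)\geq e^{-\norm v^2/2}\,\bP(\norm Z\leq\eta)\geq\exp\Big(-\tfrac12\norm v^2-j\log(3\sqrt j/\eta)\Big).
\end{equation}
The first inequality follows from the symmetry of the ball, and the second by inscribing a cube.

\begin{lemma}[Natarajan~\cite{Natarajan}; see {\cite[Lemma 29.4]{SSBD}}]\label{lem:nat}
Consider a family of maps from a set of at most $d$ points to $[q]$. Call a set $I$ shattered if each $a\in I$ has two distinct labels such that every choice between them, over $a\in I$, is realized by a map in the family. If the largest shattered set has size $\nu$, then the family has at most $((d+1)q^2)^\nu$ members.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:slow}}

\subsubsection{Notation}

By scaling, we take $\sigma=1$. Implied constants may depend on $K$, $\tau$ and the $R_k$. Let $\ell$ be the largest integer with $4\ell+4\leq d^{1/450}$, take $B$ and $b$ from Lemma~\ref{lem:counter}, and let $w=\max|B_{ij}|$. Put
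\[
s=2b,\qquad L=s^{12},\qquad m=sL,\qquad n_0=\lceil d^{4/5}\rceil,\qquad \varepsilon=e^{-s\log^2d},\qquad\eta=\varepsilon^3 .
\]
Then $m\leq d^{13/450}$, and $\varepsilon w$ tends to zero faster than any power of $d$.

Fix \emph{active sets} $S_1\subset H_1$ and $S_2\subset H_2$ of size $m$. Fix also some other indices in the home cells, called \emph{spares}: $R_1-Q_1-3$ in mode 1, $R_2-Q_2-2$ in mode 2, and $R_k-Q_k$ in each mode $k>3$. The \emph{pool} consists of the indices of $H_1$ that are neither active nor spare. A \emph{key} is a subset $T$ of the pool of size $n_0$.

Each key defines \emph{coarse partitions}. In every mode, the cells other than the home cell are clusters. In a mode $k\neq3$, the home cell is split into the active set (if $k\leq2$), the key (if $k=1$), the spares as singletons, and one cluster for the remaining indices.

To split $H_3$, project each slice $\tE_a$, $a\in H_3$, onto the coarse blocks of the other modes. Let $g_a\in\bR^p$ be its coordinates in the basis of normalized block indicators. Here $p\geq6$ is a constant, and the $g_a$ are i.i.d.\ standard normal. Split $H_3$ into $q=R_3-Q_3+1\geq2$ clusters by a label map $M^T$ that minimizes the $k$-means objective of the $g_a$. Ties are broken by a fixed ordering of label maps.

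Let $P_k$ be the matrix that averages over the coarse clusters of mode $k$, and put $\tX^c=\tE\times_1P_1\cdots\times_KP_K$. The slices of $\tX^c$ are the \emph{coarse centers}. Our run will use the coarse partitions of one key, with each active set split into two equal halves. This gives exactly $R_k$ clusters in mode $k$.

For $k=1,2$, let $A_k$ average the coordinates in $S_k$ and leave the others unchanged. The tensors
\[
\bar\tE=\tE\times_1A_1\times_2A_2\qquad\text{and}\qquad\tE'=\tE-\bar\tE
\]
are independent. We will use $\bar\tE$ to build a family of keys, and $\tE'$ to select one.

\subsubsection{Removing the signal}

There are $e^{O(d)}$ choices of partitions, and each projection $\Pi$ has bounded rank. By a union bound, w.h.p.\ $\norm{\Pi\tE_a}=O(\sqrt d)$ for all partitions, modes and indices. Also $\norm\tE\leq d^K$ w.h.p.

Consider a run in which only the home cells are split and no cluster changes size. Since $\Theta$ is constant along each home cell, $\Pi\Theta_a$ is the same as for the base partition. Each center equals the center $\bar\Theta_r$ of its cell plus the center computed from $\tE$. The latter has norm $O(\sqrt d)$. Indeed, it is an average of projected noise slices when the core is computed, and its norm depends on later partitions only through the cluster sizes.

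By~\eqref{eq:cost} and Assumption~\ref{ass:base}(ii), every index strictly prefers the labels of its own cell. For $a\in H_k$, the slice $\Pi\Theta_a$ equals the center of the home cell, so the signal cancels when these labels are compared. From now on we may therefore replace $\tY$ by $\tE$ and compare only labels within a home cell.

\subsubsection{Most keys are stable}

Call a key \emph{good} if its coarse partitions have the following properties.
\begin{enumerate}
\item[(G1)] For each $a\in H_3$, the cost of its own coarse center is lower by at least $d^{-5}$ than that of any other coarse center in $H_3$.
\item[(G2)] In each mode $k\neq3$, the centers of distinct coarse clusters in $H_k$ are at distance at least $d^{1/11}$.
\item[(G3)] In each mode $k\neq3$, for every non-active $a\in H_k$, the slice $\Pi\tE_a$ is within $\log d$ of its coarse center.
\end{enumerate}
Both $M^T$ and these properties are determined by $\bar\tE$. We show that a fixed key is good w.h.p. Let $n_t$ and $\mu_t$ be the sizes and means of the clusters of the $g_a$.

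\emph{Property (G1).} Let $a$ lie in cluster $t$, and let $t'\neq t$. Optimality and~\eqref{eq:move} give
\[
\norm{g_a-\mu_t}^2\leq(1-1/d)\norm{g_a-\mu_{t'}}^2,
\]
which also holds if $n_t=1$. It follows that $\norm{g_a-\mu_{t'}}\geq\norm{\mu_t-\mu_{t'}}/2$, so the two costs differ by at least $\norm{\mu_t-\mu_{t'}}^2/(4d)$.

Since $p\geq6$, w.h.p.\ all the $g_a$ are at least $1/d$ apart. Merging $t$ and $t'$ raises the objective by at most $d\norm{\mu_t-\mu_{t'}}^2$. The merged cluster has a point at distance at least $1/(2d)$ from its mean, and making that point a singleton lowers the objective by at least $1/(4d^2)$. By optimality, $\norm{\mu_t-\mu_{t'}}^2\geq1/(4d^3)$. This proves (G1).

\emph{Property (G2).} The map $M^T$ maximizes $\sum_tn_t\norm{\mu_t}^2$. Compare it with a refinement of the split by the sign of the first coordinate. This gives, w.h.p.,
\[
\sum_tn_t\norm{\mu_t}^2\geq\frac1{|H_3|}\Big(\sum_a|g_{a,1}|\Big)^2\geq\frac{\tau d}2 .
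\]
Let $v$ be the longest of the vectors $\sqrt{n_t}\mu_t$, so that $\norm v^2\geq\tau d/(2q)$. Rotating all the $g_a$ preserves their law and the map $M^T$, and it rotates $v$. Hence the direction of $v$ is uniform on the sphere.

Take two coarse clusters in $H_k$, with sizes $n$ and $n'$. At least one of the sizes is at most $n_0$. Fix one coarse cluster in each mode other than $k$ and 3. Together with our two clusters, these specify two coordinates $i,i'$ of $\bR^p$. The distance between the two centers is at least $|v_i/\sqrt n-v_{i'}/\sqrt{n'}|$. W.h.p.\ this is at least $\norm v/(\sqrt{n_0}\log d)\geq d^{1/11}$. There are only boundedly many pairs to consider.

\emph{Property (G3).} The difference between $\tE_a$ and the average slice of its coarse cluster is independent of all the vectors $g_{a'}$, hence of $M^T$. Given $M^T$, its projection is a centered normal vector of bounded dimension, with covariance at most the identity. A union bound over $a$ proves (G3).

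All keys have the same probability of being good. By Markov's inequality, w.h.p.\ at least half of them are good.

\subsubsection{A cube of stable partitions}

Distinct good keys have distinct maps $M^T$. To see this, note that $M^T$ determines the projection $\Pi$ on mode-1 slices. By (G2) and (G3), two indices of the pool share a coarse cluster exactly when their projected slices are within $2\log d$ of each other. This determines the two clusters of the pool, and $T$ is the smaller one.

The family of maps $M^T$ with $T$ good therefore has at least
\[
\tfrac12\big(\tau d/(2n_0)\big)^{n_0}=\exp\big((1/5-o(1))\,n_0\log d\big)
\]
members. By Lemma~\ref{lem:nat}, it shatters a set of size at least $n_0/6$. At least a fraction $1/q^2$ of this set uses the same two labels $t,t'$. Put $n=\lfloor n_0/(12q^2)\rfloor$ and choose $2n$ such indices, $I=\{a_1,a_1',\ldots,a_n,a_n'\}$.

For each \emph{pattern} $\omega\in\{\pm1\}^n$, select a good key whose map labels $(a_i,a_i')$ by $(t,t')$ if $\omega_i=1$ and by $(t',t)$ otherwise. All these choices depend only on $\bar\tE$, on which we now condition. The objects below depend on $\omega$ through its key.

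Let $P_3^\circ$ average over the coarse clusters of mode 3 with $t$ and $t'$ merged. Then $P_3=P_3^\circ+hh^T$, where $h$ is the unit vector proportional to $\mathbf1_t/n_t-\mathbf1_{t'}/n_{t'}$, and $\mathbf 1_t$ is the indicator of cluster $t$. The values of $h$ on the two clusters differ by $(1/n_t+1/n_{t'})^{1/2}\geq2/\sqrt d$. Let $V$ be the span of the vectors $e_{a_i}-e_{a_i'}$. Then
\begin{equation}\label{eq:h}
h=h^\circ+\kappa u_\omega,\qquad u_\omega=\frac1{\sqrt{2n}}\sum_{i=1}^n\omega_i(e_{a_i}-e_{a_i'}),\qquad\sqrt{2n/d}\leq\kappa\leq1,
\end{equation}
where $h^\circ$ is constant on $I$. Thus $h^\circ$ and the range of $P_3^\circ$ are orthogonal to $V$, and $V$ does not depend on $\omega$.

Let $\sP$ apply $P_k+\mathrm{Id}-A_k$ in modes $k=1,2$ and $P_k$ in modes $k>3$. It averages over the coarse clusters outside mode 3, except that it keeps the active indices separate. We have
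\begin{equation}\label{eq:dec}
\tX:=(\sP\tE)\times_3P_3=\tX^c+\tN+\tF\otimes h,\qquad
\tN=(\sP\tE')\times_3P_3^\circ,\qquad\tF=(\sP\tE')\times_3h^T,
\end{equation}
where $\otimes h$ inserts $h$ as the third mode. For any fixed unit vector $u$, the tensor $(\sP\tE')\times_3u^T$ is standard normal in the space
\[
\mathbb W=\{\text{tensors in the modes other than 3 that are fixed by $\sP$ and annihilated by $\times_1A_1\times_2A_2$}\}.
\]
This space has dimension $O(m^2)$.

\subsubsection{Cancelling the unwanted noise}

A \emph{grouping} of $S_k$ is a partition into $s$ groups of size $L$, indexed by $(i,\alpha)\in[b]\times\{\pm1\}$. Let $D_k$ be the projection onto the vectors that are supported on $S_k$, constant on each group, and sum to zero.

We claim that if $G$ is an $m\times O(s)$ standard normal matrix, then w.h.p.\ some grouping satisfies $\norm{DG}\leq\eta$. Apply Lemma~\ref{lem:hit} to the set of all groupings, with $U$ an orthonormal basis for the range of $D$. The matrix $U^TG$ has $O(s^2)$ entries, so~\eqref{eq:ball} permits $\beta=s^{3.1}$.

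For two groupings, $\norm{U^TU'}_{\rm op}$ is the operator norm of the $s\times s$ matrix with entries $N_{jj'}/L-1/s$, where $N_{jj'}$ is the size of the intersection of two groups. For random groupings these sizes are hypergeometric. With $\rho=s^{-3.2}$, Hoeffding's inequality gives
\[
\zeta\leq2s^2\exp(-2L\rho^2/s^2)=2s^2\exp(-2s^{3.6}).
\]
Both $\rho\beta$ and $\zeta e^\beta$ tend to zero, which proves the claim.

Fix $\omega$. Averaging $\tN$ over the groups in modes 1 and 2 gives
\begin{equation}\label{eq:junk}
\tN\times_1(P_1+D_1)\times_2(P_2+D_2)=\tN\times_1P_1\times_2D_2+\tN\times_1D_1\times_2(P_2+D_2),
\end{equation}
because $\tN\times_1P_1\times_2P_2=0$. In orthonormal coordinates, the first term on the right is distributed, as a process indexed by $D_2$, like $D_2G$ with $O(1)$ columns. It depends only on $\tE'\times_1A_1$. By the claim, w.h.p.\ we can choose a grouping of $S_2$ that makes its norm at most $\eta$.

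Given this choice, the second term depends only on the independent tensor $\tE'\times_1(\mathrm{Id}-A_1)$. It is distributed like $D_1G$ with $O(s)$ columns. So w.h.p.\ some grouping of $S_1$ makes its norm at most $\eta$ as well.

Put $\tF^\circ=(\sP\tE')\times_3(h^\circ)^T$. Call $\omega$ \emph{usable} if there are groupings for which~\eqref{eq:junk} has norm at most $2\eta$, and
\[
\norm\tN\leq m\log d,\qquad\norm{\tF^\circ}\leq m\log d .
\]
Both squared norms have expectation $O(m^2)$. Hence each pattern is usable with probability $1-o(1)$, uniformly in $\omega$, and w.h.p.\ at least half of the patterns are usable. For each usable pattern, fix the first suitable pair of groupings in some ordering.

Usability and the groupings are functions of $\tN$ and $\tF^\circ$. They therefore depend only on the component of $\tE'$ that is orthogonal to $V$ along mode 3. We now condition on that component too.

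\subsubsection{Finding the counter}

For a usable pattern, define a tensor $\tW$ in the modes other than 3 as follows. Its entry is $\alpha\alpha'B_{ij}$ if the first index is in group $(i,\alpha)$ of $S_1$ and the second is in group $(j,\alpha')$ of $S_2$. Its entry is zero if either of these indices is non-active. Then $\tW\in\mathbb W$. We seek a usable pattern with
\begin{equation}\label{eq:tune}
\norm{\tF-\varepsilon\tW}\leq\eta .
\end{equation}
The component of $\tE'$ in $V$ along mode 3 is still standard normal, and we regard it as a matrix $G$ with $n$ rows. By~\eqref{eq:h}, $\tF=\tF^\circ+\kappa Z$, where $Z=(\sP\tE')\times_3u_\omega^T$ is standard normal in $\mathbb W$ and is determined by $u_\omega^TG$. So~\eqref{eq:tune} holds if $Z$ is within $\eta$ of $(\varepsilon\tW-\tF^\circ)/\kappa$. This target has squared norm $O(m^2d^{1/5}\log^2d)$. Since $m^2\leq d^{0.058}$, inequality~\eqref{eq:ball} shows that~\eqref{eq:tune} has probability at least $e^{-\beta}$ with $\beta=d^{0.26}$.

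Take $\rho=d^{-0.265}$. We have $u_\omega^Tu_{\omega'}=\omega^T\omega'/n$, and at least half of the patterns are usable. By Hoeffding's inequality, the fraction of usable pairs with $|u_\omega^Tu_{\omega'}|>\rho$ is at most $\zeta=8e^{-n\rho^2/2}$. Here $n\rho^2$ is of order $d^{0.27}$. Again $\rho\beta$ and $\zeta e^\beta$ tend to zero. By Lemma~\ref{lem:hit}, w.h.p.\ some usable pattern satisfies~\eqref{eq:tune}. Fix this pattern, its key and its groupings.

\subsubsection{The run}

For $x,y\in\{\pm1\}^b$, define the \emph{state} $(x,y)$ by splitting each active set into two clusters, labeled $+$ and $-$. Group $(i,\alpha)$ of $S_1$ receives the label $\alpha x_i$, and group $(j,\alpha')$ of $S_2$ receives the label $\alpha'y_j$. All other clusters are the coarse ones. The cluster sizes are the same in every state. We show by induction that Algorithm~\ref{alg:batch}, started from $(x^0,y^0)$, follows the states of Lemma~\ref{lem:counter}.

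Suppose an iteration starts in one of these states $(x,y)$, and put $\gamma=x^TBy/b^2$. Then $b^{-2}\leq\gamma\leq w$. The block averages of $\tE$ equal those of $\tX$. By~\eqref{eq:dec}, the bound on~\eqref{eq:junk}, and~\eqref{eq:tune}, they agree up to $O(\eta)$ with the block averages of $\tX^c+\varepsilon\tW\otimes h$. The average of $\tW$ is $rr'\gamma$ on a block with active labels $r,r'\in\{\pm1\}$ in modes 1 and 2, and it is zero on all other blocks.

\emph{No index leaves its coarse cluster.} Throughout the iteration, each center is entrywise within $O(\varepsilon w)$ of the corresponding coarse center. Every cost is therefore within $\varepsilon wd^{O(1)}=o(d^{-5})$ of the corresponding coarse cost. By (G1)--(G3), every non-active index keeps its label. For an active index $a$, the distance from its coarsely projected slice to its coarse center is at most
\[
\norm{\tX_a-\tX^c_a}\leq\norm\tN+\norm\tF\leq m\log d+1=o(d^{1/11}).
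\]
By (G2), this index chooses one of the labels $+$ and $-$.

\emph{The active indices follow the counter.} Let $a$ belong to group $(i,\alpha)$ of $S_1$. Let $\chi$ be the tensor in modes $2,4,\ldots,K$ whose entry is the current label of the mode-2 index if that index is active, and zero otherwise. The two active centers of mode 1 satisfy
\[
\tZ_\pm=\tX^c_a\pm\varepsilon\gamma\,\chi\otimes h+O(\eta)\qquad\text{entrywise}.
\]
Since $\tZ_+-\tZ_-$ is constant on the current blocks, we may replace $\tE_a$ by $\tX_a$ in an inner product with it. Moreover, $\tN$ is orthogonal to $h$ along mode 3. Hence
\begin{align*}
\norm{\tE_a-\tZ_-}^2-\norm{\tE_a-\tZ_+}^2
&=2\big\langle\tX_a-\tfrac12(\tZ_++\tZ_-),\ \tZ_+-\tZ_-\big\rangle\\
&=4\varepsilon\gamma\langle\tF_a,\chi\rangle+O(\eta d^{O(1)})\\
&=8\varepsilon^2\gamma Ld^{K-3}\,\alpha\,(By)_i+O(\varepsilon^3d^{O(1)}).
\end{align*}
The number $(By)_i$ is a non-zero integer and $\gamma L\geq1$, so the first term dominates. Thus $a$ takes the label $\alpha\sign((By)_i)$, and mode 1 moves to $x'=\sign(By)$.

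Mode 2 is then updated with the same core, hence the same $\gamma>0$, and with the new partition of mode 1. The same calculation gives $y'=\sign(B^Tx')$. No other label changes, which completes the induction.

Every choice above is strict, and the cluster sizes never change. By Lemma~\ref{lem:counter}, labels change in each of the first $2^\ell$ iterations. Finally, $2^\ell\geq\exp(d^{1/500})$ for large $d$. \qed

\subsection{Proof of Proposition~\ref{prop:init}}

Consider $d$ independent standard normal vectors in dimension $p'\geq d^2/2$, and a fixed partition of them. Take an index $a$ in a cluster of size $n$, and another cluster of size $n'$. Let $v,v'\in\bR^d$ be the uniform probability vectors on these two clusters. The \emph{margin} of $a$ is its squared distance to the other mean minus its squared distance to its own mean. It is a sum of $p'$ independent copies of
\[
\langle2e_a-v-v',Z\rangle\,\langle v-v',Z\rangle,\qquad Z\sim N(0,I_d).
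\]
This product has mean $\lambda=1/n+1/n'\geq4/d$ and sub-exponential norm $O(\sqrt\lambda)$. By Bernstein's inequality, the margin is at least $p'\lambda/2\geq d$ except with probability $e^{-\Omega(d)}$.

First let $\Theta=0$. In a mode $k\neq3$, the initial partition belongs to a deterministic list of at most $d^{n_0}2^m=e^{o(d)}$ partitions. A union bound shows that all margins are positive w.h.p.

In mode 3, fix a key and write $\tE_a=\Pi\tE_a+(\tE_a-\Pi\tE_a)$, with $\Pi$ defined by the coarse partitions. The second parts are standard normal in dimension $d^{K-1}-p$ and independent of $M^T$. W.h.p.\ they contribute at least $d$ to every margin, simultaneously for all keys. Another union bound gives $\norm{\Pi\tE_a}^2=O(n_0\log d)=o(d)$ for all $a$ and all keys. So the margins are positive in mode 3 as well.

Now add a signal that is constant on the base blocks. Margins between clusters in the same cell do not change. For clusters in different cells, let $\Delta$ be the difference between the two signal slices. It takes boundedly many values, so w.h.p.\ $|\langle\Delta,\tE_a\rangle|\leq\norm\Delta\log d$ for all $a$. The signal then raises the margin by at least $\norm\Delta(\norm\Delta-4\log d)$, which is positive by Assumption~\ref{ass:base}(ii). \qed

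\subsection{Proof of Theorem~\ref{thm:fast}}

For each index $a$ of each mode, let $\xi_a$ be the sum of the entries of $\tY_a$ divided by $d^{(K-1)/2}$. Within a mode, these variables are independent and normal with variance $\sigma^2$. Put $\lambda=\sigma d^{-3}$. With probability at least $1-K/d$, any two of them in the same mode differ by more than $\lambda$. We work on this event. Let $\bar\xi_r$ be the average of the $\xi_a$ over cluster $r$. It changes only when an index enters or leaves that cluster.

By~\eqref{eq:cost}, a singleton never moves, so the clusters stay non-empty. Suppose $a$ moves from $r$ to $r'$. Put $E=\norm{\Pi\tY_a-\tZ_r}^2$ and $E'=\norm{\Pi\tY_a-\tZ_{r'}}^2$, so that $E>E'$. By~\eqref{eq:move}, the residual sum of squares falls by more than $(E+E')/d$. Projecting onto the constant slice gives
\[
E\geq(\xi_a-\bar\xi_r)^2,\qquad E'\geq(\xi_a-\bar\xi_{r'})^2 .
\]
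Call the move \emph{short} if $\bar\xi_r$ and $\bar\xi_{r'}$ are both within $\lambda/4$ of $\xi_a$, and \emph{long} otherwise. A long move lowers the objective by at least $\lambda^2/(16d)$. The objective starts at no more than $\norm\tY^2$, so there are at most $16d^7\norm\tY^2/\sigma^2$ long moves.

Now consider a stretch of consecutive short moves. A move of $a$ at most doubles the distance from $\xi_a$ to the average of either cluster involved. After a short move, both averages are therefore within $\lambda/2$ of $\xi_a$. If the next move involving one of these clusters is a short move of $a'$, then $|\xi_a-\xi_{a'}|\leq3\lambda/4$, so $a'=a$.

Hence each cluster is entered or left by at most one index during the stretch, and different moving indices visit disjoint sets of clusters. If these sets have sizes $j_1,j_2,\ldots$, the stretch visits at most $\prod_ij_i\leq2^{R_1+\cdots+R_K}$ configurations. No configuration repeats, because the objective strictly decreases. Each stretch thus has fewer than $2^{R_1+\cdots+R_K}$ moves, and the bound follows. \qed

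\end{document}
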